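\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\E{\mathbb{E}}
\def\xb{\boldsymbol{x}}
\def\tb{\boldsymbol{t}}
\def\yb{\boldsymbol{y}}
\def\ab{\boldsymbol{a}}
\def\cb{\boldsymbol{c}}
\def\hb{\boldsymbol{h}}
\def\Gb{\boldsymbol{G}}
\def\Mb{\boldsymbol{M}}
\def\Rb{\boldsymbol{R}}
\def\ind{\mathbb{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Asymptotically Tight Merge--Split Bayesian Bounds for Poisson Data\\ with Many Changes and I.I.D.\ Unknown Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper introduces finite-sample matrix lower bounds on the mean square error of change locations in a Poisson time series. The rates are unknown and i.i.d.\ gamma, the spacings are uniform on $\{1,\ldots,\tau\}$, and the number $K$ of changes is known. The bounds come from merging two segments in one part of the record and splitting a segment in another. For every fixed $\tau\geq2$ and every gamma prior, we prove that their supremum gives the exact leading term of the minimum mean square error matrix of the interior changes as $K\to\infty$. This term is $K$ times a Brownian bridge covariance. If the gamma shape is at least one, $\tau\to\infty$ and $K\geq\tau^{\gamma}$ with $\gamma>1/2$, a closed-form subfamily is already tight, and the minimum error is an explicit multiple of $K\tau^{3/2}\sqrt{\ln\tau}$.
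\end{abstract}

\section{Introduction}

Photon counts recorded in astronomy are commonly described by a Poisson rate that is constant between unknown change locations \cite{Sca98,DTS07}. Posterior distributions in such models can be computed by recursions or by simulation \cite{BH92,Gre95,Fea05}. These algorithms do not say how the smallest achievable error depends on the model, which is the role of lower bounds. For known rates, bounds of Barankin type were obtained in \cite{FT03,LRMN10} and Weiss-Weinstein (WW) bounds in \cite{BREC17}. Bacharach, El Korso, Renaux and Tourneret \cite{BERT16} treated unknown gamma distributed rates and a random walk prior on the locations, by mixing a Cram\'er-Rao (CR) bound with a WW bound. A version for deterministic unknown parameters followed in \cite{BERT19}. The test points used in these works displace one change at a time, and none of the resulting bounds is known to reach the minimum mean square error (MMSE) of a record with many changes. The statistical literature contains optimality results for detection and localization \cite{FMS14,VFLR23,Cha23}. They concern changes of sufficient energy or criteria that ignore the labels of the changes, so they do not determine the global mean square error (GMSE) of the $k$-th location.

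In this paper, we construct bounds that do reach the MMSE as the number of changes grows, for the model of \cite{BERT16} with identically distributed rates. When two consecutive rates happen to be close, the change between them cannot be seen. Since the number of changes is known, it could equally be hidden elsewhere, and all the labels between the two places are then uncertain by one. We therefore use test functions that merge two segments and split a distant one. They give a matrix bound for finite records (Theorem~\ref{th/bound}), with a closed form involving only two probabilities (Corollary~\ref{co/closed}). Our main result is that the family is asymptotically complete: for any fixed prior, its supremum is the exact leading term of the MMSE of the interior changes (Theorem~\ref{th/fixed}). When the segments are long and sufficiently numerous, the closed form suffices and we compute the constant (Theorem~\ref{th/long}).

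The underlying covariance inequality is that of Weinstein and Weiss \cite{WW88}. Merge and split moves are borrowed from reversible jump sampling \cite{Gre95}. The proof of completeness uses a disagreement coupling \cite{vdB93}, and its approximation by local functions is in the spirit of Varadhan's nongradient method \cite[Ch.~7]{KL99}. For long segments, we count changes through disjoint significant intervals, in the manner of \cite{FMS14,Fry24}.

\section{Poisson Time Series with Many Changes: Problem Formulation}
\label{sect/pb}

Let $\tau\geq2$, $K\geq1$ and $T\geq K\tau+1$. The change locations are $t_k=t_{k-1}+\varepsilon_k$ for $k=1,\ldots,K$, where $t_0=0$ and the $\varepsilon_k$ are i.i.d.\ uniform on $\{1,\ldots,\tau\}$, with mean $m=(\tau+1)/2$. We set $t_{K+1}=T$. The rates $\lambda_1,\ldots,\lambda_{K+1}$ are independent of $\tb=[t_1,\ldots,t_K]^T$ and are i.i.d.\ with density
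\begin{equation}
g(\lambda)=\frac{\beta^{\alpha}}{\Gamma(\alpha)}\lambda^{\alpha-1}e^{-\beta\lambda},\qquad\lambda>0 .
\end{equation}
Given these parameters, the entries of $\xb=[x_1,\ldots,x_T]^T$ are independent, and $x_t$ is Poisson with mean $\lambda_k$ for $t_{k-1}<t\leq t_k$. The formulas of \cite{BERT16} also allow the shape $\alpha$ to depend on $k$. Unequal shapes carry information about the labels, and that case is not covered here.

We call the string of counts in the $k$-th segment a \emph{word} and denote it by $Y_k$. Write $|y|$ for the length of a word $y$, $s(y)$ for the sum of its entries, and $yy'$ for concatenation. The words $Y_1,\ldots,Y_K$ are i.i.d.\ with probability mass function
\begin{equation}
q(y)=\frac1\tau\,\frac{\beta^{\alpha}\,\Gamma(\alpha+s(y))}{\Gamma(\alpha)\,(\beta+|y|)^{\alpha+s(y)}\prod_i y_i!},\qquad 1\leq|y|\leq\tau .
\label{eqn/q}
\end{equation}
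The observer sees $Y_1Y_2\cdots Y_{K+1}$ without its separators. The GMSE matrix $\E\{(\hat\tb-\tb)(\hat\tb-\tb)^T\}$ of any estimator dominates, in the Loewner order $\succeq$, the MMSE matrix
\begin{equation}
\Mb=\E\{\Cov(\tb\mid\xb)\},
\end{equation}
with equality for the posterior mean. Our aim is to bound $\Mb$ tightly from below. The notation $\|\cdot\|$ stands for the $L^2$ norm of a random variable or the Euclidean norm of a vector.

\section{Bayesian Merge--Split Bound}
\label{sect/theory}

The role of test points is played by pairs of weights, which compare two ways of cutting the same string.

\begin{definition}
A \emph{balanced pair of order} $r\geq1$ consists of square integrable functions $w$ of $r+1$ words and $\tilde w$ of $r$ words such that, for every bounded function $f$ of a string,
\begin{equation}
\E\{w(Y_1,\ldots,Y_{r+1})f(Y_1\cdots Y_{r+1})\}=\E\{\tilde w(Y_1,\ldots,Y_r)f(Y_1\cdots Y_r)\},
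\label{eqn/balance}
\end{equation}
and whose common mean $p=\E\{w\}=\E\{\tilde w\}$ is nonzero.
\end{definition}

For such a pair, let $A=w(Y_1,\ldots,Y_{r+1})$, $A^-=\tilde w(Y_1,\ldots,Y_r)$, $A^+=\tilde w(Y_2,\ldots,Y_{r+1})$ and
\begin{equation}
\sigma=\Bigl\|A-\frac{A^-+A^+}{2}\Bigr\|+\frac{\|A^+-A^-\|}{\sqrt2}.
\end{equation}
Let $\Gb_n$ be the $(n-1)\times(n-1)$ matrix with entries $[\Gb_n]_{l,l'}=\min(l,l')-ll'/n$.

\begin{theorem}
\label{th/bound}
Consider a balanced pair of order $r$ and assume $n=\lfloor K/(r+1)\rfloor\geq2$. The submatrix $\Mb^{(r)}$ of $\Mb$ associated with the locations $t_{l(r+1)}$, $l=1,\ldots,n-1$, satisfies
\begin{equation}
\Mb^{(r)}\succeq\frac{m^2p^2}{\kappa}\,\Gb_n,\qquad
\kappa=\sigma^2+\frac{4\Var(w)\Var(\tilde w)}{np^2}.
\label{eqn/bound}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Divide the first $n(r+1)$ words into $n$ consecutive groups of $r+1$ words. Let $(A_i,A_i^-,A_i^+)$ be the triple $(A,A^-,A^+)$ computed on the $i$-th group. These triples are i.i.d. For $i<j$, set
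\begin{equation}
\psi_{i,j}=A_iA_j^+-A_i^-A_j .
\end{equation}
Each of the two products divides $Y_1,\ldots,Y_K$ into five independent pieces: a prefix of $(i-1)(r+1)$ words, a weighted piece, a middle part of $(j-i-1)(r+1)+1$ words, a second weighted piece, and a suffix of $K-j(r+1)$ words. By (\ref{eqn/balance}), the signed law of the string formed by each weighted piece is the same for both products. The law of $Y_{K+1}$ depends on the earlier words only through their total length. Hence $\E\{\psi_{i,j}\mid\xb\}=0$.

Now express $t_{l(r+1)}$ in terms of the five pieces. If $l<i$ or $l\geq j$, the expression is the same for both products. If $i\leq l<j$, it includes one more word of the middle part for the second product than for the first. Therefore
\begin{equation}
\E\{t_{l(r+1)}\psi_{i,j}\}=-mp^2\,\ind\{i\leq l<j\}.
\end{equation}
Take $\cb\in\mathbb{R}^n$ with $\sum_ic_i=0$, and let $\psi=\sum_{i<j}(c_i-c_j)\psi_{i,j}$. Then
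\begin{equation}
\E\{t_{l(r+1)}\psi\}=-mp^2n\,(c_1+\cdots+c_l).
\label{eqn/num}
\end{equation}

Write each factor in $\psi_{i,j}$ as $p$ plus a centered variable, the latter marked by a bar. With $d_i=\sum_j\mathrm{sign}(j-i)(c_i-c_j)$, we obtain
\begin{equation}
\psi=p\sum_i\Bigl[nc_i\Bigl(A_i-\frac{A_i^-+A_i^+}2\Bigr)+d_i\frac{A_i^+-A_i^-}2\Bigr]
+\sum_{i<j}(c_i-c_j)\bigl(\bar A_i\bar A_j^+-\bar A_i^-\bar A_j\bigr).
\end{equation}
The terms of these two sums are mutually orthogonal. Since $\sum_{i<j}(c_i-c_j)^2=n\|\cb\|^2$, the Cauchy-Schwarz inequality gives $\sum_id_i^2\leq2n^2\|\cb\|^2$. Minkowski's inequality then yields
\begin{equation}
\E\{\psi^2\}\leq p^2n^2\|\cb\|^2\sigma^2+4n\|\cb\|^2\Var(w)\Var(\tilde w)=p^2n^2\|\cb\|^2\kappa .
\label{eqn/den}
\end{equation}
As $\psi$ is orthogonal to the posterior mean, (\ref{eqn/num}) and (\ref{eqn/den}) imply, for every $\ab\in\mathbb{R}^{n-1}$,
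\begin{equation}
\ab^T\Mb^{(r)}\ab\geq\frac{m^2p^2}{\kappa}\,\frac{\bigl(\sum_la_l(c_1+\cdots+c_l)\bigr)^2}{\|\cb\|^2}.
\end{equation}
The supremum of the last ratio over nonzero $\cb$ with zero sum is $\ab^T\Gb_n\ab$.
\end{IEEEproof}

The Poisson form of $q$ plays no part in this proof. Note also that every interior location is within $(r+1)\tau$ of one of the $t_{l(r+1)}$, so the restriction to these indices does not affect the limits below.

\section{Application to Poisson Time Series with Many Changes}
\label{sect/results}

This section specializes Theorem~\ref{th/bound} and states the tightness results, which are proved in the appendix. For two words with $|y|+|y'|\leq\tau$, the Bayes factor in favor of a change between them is
\begin{equation}
\Lambda(y,y')=\frac{\tau\,q(y)\,q(y')}{q(yy')}.
\end{equation}

\begin{corollary}
\label{co/closed}
Let $\vartheta>0$ and let $W$ be a nonempty set of pairs of words satisfying $|y|+|y'|\leq\tau$ and $\Lambda(y,y')\leq\vartheta$. Put
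\begin{equation}
p_1=\Pr\{(Y_1,Y_2)\in W\},\qquad p_2=\Pr\{(Y_1,Y_2)\in W,\ (Y_2,Y_3)\in W\}.
\end{equation}
For every $r\geq1$ such that $n=\lfloor K/(r+1)\rfloor\geq2$,
\begin{equation}
\Mb^{(r)}\succeq\frac{m^2r^2p_1^2}{r\bigl(\sqrt{p_1+2p_2}+2\sqrt{\vartheta p_1}\bigr)^2+12\vartheta/n}\,\Gb_n .
\label{eqn/closed}
\end{equation}
\end{corollary}

\begin{IEEEproof}
Let $\omega(z)=\tau^{-1}\sum\Lambda(y,y')$, the sum being over the pairs $(y,y')\in W$ with $yy'=z$. Then $0\leq\omega\leq\vartheta$, and $(\ind_W,\omega)$ is balanced of order one. Consequently, $w=\sum_{i=1}^r\ind_W(Y_i,Y_{i+1})$ and $\tilde w=\sum_{i=1}^r\omega(Y_i)$ are balanced of order $r$, with $p=rp_1$. We have $\Var(w)\leq r(p_1+2p_2)\leq3rp_1$, $\Var(\tilde w)\leq r\vartheta p_1$ and $\|A^+-A^-\|^2\leq2\vartheta p_1$. Substituting into (\ref{eqn/bound}) gives (\ref{eqn/closed}).
\end{IEEEproof}

Thus the MMSE of an interior change grows at least linearly with $K$. The next theorem shows that balanced pairs account for all of this growth. In the rest of the paper, $k/K\to u$ and $l/K\to v$ with $u,v\in(0,1)$.

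\begin{theorem}
\label{th/fixed}
Fix $\tau\geq2$ and $\alpha,\beta>0$, and define
\begin{equation}
D=\sup\frac{m^2p^2}{(r+1)\sigma^2},
\label{eqn/D}
\end{equation}
where the supremum is over balanced pairs of all orders. Then $0<D<\infty$ and
\begin{equation}
\lim_{K\to\infty}\frac{[\Mb]_{k,l}}{K}=D\,\bigl(\min(u,v)-uv\bigr).
\end{equation}
\end{theorem}

For long segments, the constant can be evaluated. Let
\begin{equation}
c_{\alpha,\beta}=\int_0^\infty g(\lambda)^2\sqrt\lambda\,\mathrm{d}\lambda=\frac{\sqrt\beta\;\Gamma(2\alpha-1/2)}{2^{2\alpha-1/2}\,\Gamma(\alpha)^2}.
\end{equation}

\begin{theorem}
\label{th/long}
Fix $\alpha\geq1$, $\beta>0$ and $\gamma>1/2$. If $\tau\to\infty$ and $K\geq\tau^\gamma$, then
\begin{equation}
[\Mb]_{k,l}\sim\frac\pi3\,c_{\alpha,\beta}\,K\,\tau^{3/2}\sqrt{\ln\tau}\;\bigl(\min(u,v)-uv\bigr).
\label{eqn/long}
\end{equation}
For every $\delta>0$, the closed-form bound (\ref{eqn/closed}), with a fixed $r$ and the explicit sets $W$ in (\ref{eqn/W}), asymptotically reaches at least the fraction $1-\delta$ of (\ref{eqn/long}).
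\end{theorem}

No upper limit on $K$ is required. In particular, $D\sim(\pi/3)c_{\alpha,\beta}\tau^{3/2}\sqrt{\ln\tau}$ as $\tau\to\infty$ when $\alpha\geq1$. The uncertainty about the labels also settles the problem for the rates.

\begin{corollary}
\label{co/rates}
Under the assumptions of either Theorem~\ref{th/fixed} or Theorem~\ref{th/long}, the MMSE of $\lambda_k$ tends to its prior variance $\alpha/\beta^2$.
\end{corollary}

\subsection{Evaluating the bound in practice}

The Bayes factor depends on each word only through its length and its sum, whose joint probability mass function is
\begin{equation}
\nu(a,s)=\frac1\tau\,\frac{\Gamma(\alpha+s)}{\Gamma(\alpha)\,s!}\,\frac{\beta^\alpha a^s}{(\beta+a)^{\alpha+s}} .
\end{equation}
Suppose that $W$ is symmetric and is defined through lengths and sums, as in (\ref{eqn/W}). Let $\nu_W(a,s)$ be the $\nu$-probability of the values $(a',s')$ that form a pair of $W$ with $(a,s)$. Then $p_1=\sum\nu\,\nu_W$ and $p_2=\sum\nu\,\nu_W^2$. The cost of these sums does not depend on $K$. For a given $r$, all our bounds are multiples of $\Gb_n$, so optimizing them requires no supremum in the Loewner order.

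\section{Comparison with the Cram\'er-Rao/Weiss-Weinstein Bound}

The bound $\Rb(\hb)$ of \cite{BERT16} is generated, for $\alpha>2$, by the scores of the rates and by the functions
\begin{equation}
\psi_k=\sqrt{\frac{f(\xb,\boldsymbol\lambda,\tb+h_k\boldsymbol e_k)}{f(\xb,\boldsymbol\lambda,\tb)}}-\sqrt{\frac{f(\xb,\boldsymbol\lambda,\tb-h_k\boldsymbol e_k)}{f(\xb,\boldsymbol\lambda,\tb)}},\qquad1\leq|h_k|<\tau ,
\end{equation}
where $f$ is the joint density and $\boldsymbol e_k$ is the $k$-th coordinate vector. The matrices $\Rb(\hb)$ are then replaced by their common upper bound $\boldsymbol B^*$ of minimum determinant. The following result shows that this construction misses the linear growth in $K$.

\begin{proposition}
Let $\alpha>2$ and let $\tau$ be odd. For all $K\geq2$ and all $\hb$, the block of $\Rb(\hb)$ associated with $t_1,\ldots,t_{K-1}$ is at most $(\tau^3/2)\boldsymbol I$. The same block of $\boldsymbol B^*$ has trace at most $(2K+1)\tau^3/2$.
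\end{proposition}

\begin{IEEEproof}
We may take $h_k>0$. Let $\Phi_k=\E\exp\{-h_k(\sqrt{\lambda_2}-\sqrt{\lambda_1})^2/2\}$, $z=h_k/\tau$, $P(a)=\ind\{a\leq\tau-h_k\}$ and $Q(a)=\ind\{a>h_k\}$. For $k<K$,
\begin{equation}
\E\{\psi_k\mid\tb\}=\Phi_k\bigl(P(\varepsilon_k)Q(\varepsilon_{k+1})-Q(\varepsilon_k)P(\varepsilon_{k+1})\bigr),\qquad
\E\{t_k\psi_k\}=-h_k(1-z)^2\Phi_k ,
\end{equation}
and $t_k$ is orthogonal to all the other generating functions. Given $\tb$, the scores have mean zero and the mean of $\psi_K$ depends on $\varepsilon_K$ only. Centering $P$ and $Q$ gives the second order Hoeffding component of $\E\{\psi_k\mid\tb\}$, whose squared norm is $b_k=2\Phi_k^2\min(z,1-z)^2|1-2z|$. These components are orthogonal for different $k$. Any linear combination $\psi$ of the generating functions, with coefficient $c_k$ on $\psi_k$, thus satisfies $\E\{\psi^2\}\geq\sum_{k<K}c_k^2b_k$. Since $|1-2z|\geq1/\tau$, we have $(\E\{t_k\psi_k\})^2\leq b_k\tau^3/2$. Hence $(\E\{\psi\sum_{k<K}a_kt_k\})^2\leq(\tau^3/2)\|\ab\|^2\E\{\psi^2\}$, which is the first claim.

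By John's theorem \cite{Bal97}, $\boldsymbol B^*=\sum_i\mu_i\boldsymbol z_i\boldsymbol z_i^T$, where $\mu_i\geq0$, $\sum_i\mu_i=2K+1$, and each $\boldsymbol z_i\boldsymbol z_i^T$ is dominated by some $\Rb(\hb)$. The second claim follows from the first.
\end{IEEEproof}

For fixed $\tau$, the trace of $\Mb$ is at least of order $K^2$ by Corollary~\ref{co/closed}.

\appendix[Details of the Proofs of Tightness]

\subsection{Preliminaries}

\subsubsection{Reduction to the diagonal}
In both theorems, the lower bounds hold in the Loewner order. It is therefore enough to prove matching upper bounds on the diagonal, because a nonnegative definite matrix with zero diagonal vanishes.

\subsubsection{Mixing}
In the \emph{infinite model}, the i.i.d.\ words continue after $Y_K$. It agrees with the actual record up to time $t_K$. The \emph{stationary model} is its stationary version on $\mathbb{Z}$. In both, $\xi_t$ denotes the indicator of a change at $t$.

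Given a change at time $s_0$, the probability of a change at any given later time is at least $1/\tau$. This is clear up to $s_0+\tau$, and afterwards each such probability is the average of the $\tau$ preceding ones. Hence, whatever the past up to time $s$, the first change after $s+2\tau$ equals $s+2\tau+i$ with probability at least $(\tau-i+1)/\tau^2$, for $1\leq i\leq\tau$. These numbers sum to at least $1/2$. Two versions of $(\xi_t,x_t)$ with different pasts can thus be coupled so as to agree after $s+3n\tau$ with probability at least $1-2^{-n}$.

The process is therefore exponentially $\phi$-mixing on the time scale $\tau$, uniformly in $\tau$. Since maximal correlations are at most $2\sqrt\phi$, they decay exponentially on the same scale. We use the following case of \cite[Th.~1.1]{Sha95}. If centered variables $X_i$ have exponentially decaying maximal correlations between past and future, then, for $\ell\geq2$,
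\begin{equation}
\Bigl\|\max_{j\leq n}\Bigl|\sum_{i\leq j}X_i\Bigr|\Bigr\|_{L^\ell}\leq C_\ell\Bigl(\sqrt n\,\max_i\|X_i\|+n^{1/\ell}\max_i\|X_i\|_{L^\ell}\Bigr),
\label{eqn/ros}
\end{equation}
where $C_\ell$ depends only on $\ell$ and on the decay bound.

\subsection{From counting changes to locating them}

Let $B=L\tau$ with $L$ a positive integer. Call $((b-1)B,bB]$ the $b$-th \emph{block}, and let $N_b$ be its number of changes. Let $\hat N_b\in[0,L']$, with $L'\geq L$, be a function of the counts in this block, the same function for all $b$. Set $e_b=N_b-\hat N_b$ and, in the stationary model, $V=\sum_{b\in\mathbb{Z}}\Cov(e_0,e_b)$.

\begin{lemma}
\label{le/est}
Let $K\to\infty$, with $\tau$, $L$ and the counting rule possibly depending on $K$. Assume that $L'=K^{o(1)}$ and $K\Var(e_0)/L=O(S^2)$, where $K^c\leq S\leq\sqrt K$ for a fixed $c>0$. Then
\begin{equation}
[\Mb]_{k,k}\leq m^3\frac VB\,Ku(1-u)+o(\tau^2S^2).
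\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $X=O_*(Y)$ if $\Pr\{|X|>K^\eta Y\}=O(K^{-C})$ for all $\eta,C>0$. Such estimates can be used simultaneously for polynomially many indices. In the infinite model, put
\begin{equation}
F_i=\sum_{b=1}^iN_b,\qquad\hat F_i=\sum_{b=1}^i\bigl(\hat N_b+\E\{e_0\}\bigr),\qquad E_i=F_i-\hat F_i ,
\end{equation}
where $\E\{e_0\}$ is the stationary mean. Hoeffding's inequality gives $\|N_b\|_{L^\ell}=O(L)$ for each $\ell$, and
\begin{equation}
t_j-t_i-m(j-i)=O_*\bigl(\tau|j-i|^{1/2}\bigr).
\label{eqn/gaps}
\end{equation}
By the coupling above, replacing $E_i$ by its stationary version changes it by $O_*(1)$. Thus (\ref{eqn/ros}) gives, for indices of order at most $K$,
\begin{equation}
E_j-E_i=O_*\bigl(S\,|j-i|^{1/2}K^{-1/2}+1\bigr).
\label{eqn/incr}
\end{equation}
In particular, $E_i=O_*(S)$, and an increment over $O_*(\sqrt K)$ blocks is $O_*(\sqrt S)$.

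We first locate $t_K$. In the infinite model, $x_t$ equals $0$ and $1$ with probabilities $\pi_0=\E\{e^{-\lambda_1}\}$ and $\pi_1=\E\{\lambda_1e^{-\lambda_1}\}$. Strict concavity gives $\pi_1<-\pi_0\ln\pi_0$. Hence $(\pi_0,\pi_1)$ is at some distance $\delta_0>0$ from the curve $\{(e^{-\lambda},\lambda e^{-\lambda}):\lambda>0\}$. Divide the record into windows of length $\tau\lceil K^{c/2}\rceil$. Let $\hat t_K$ be the start of the first window whose empirical frequencies of $0$ and $1$ are farther than $\delta_0/2$ from $(\pi_0,\pi_1)$. Except with probability $O(K^{-C})$, the last segment is longer than $K\tau/5$, no window before $t_K$ is selected, by (\ref{eqn/ros}), and the first window lying inside the last segment satisfies the selection criterion, by Hoeffding's inequality. Therefore $\hat t_K-t_K=O_*(\tau\sqrt S)$. Computing $\hat F$ from the actual record, we obtain the statistic
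\begin{equation}
J=K-\hat F_{\lfloor\hat t_K/B\rfloor}=E_{\lfloor t_K/B\rfloor}+O_*(\sqrt S)=E_{\lfloor mK/B\rfloor}+O_*(\sqrt S).
\end{equation}

Let $\hat\imath$ be the first index such that $\hat F_i+(k/K)J\geq k$, and set $\hat t_k=B\hat\imath$. We clip this value to $[0,K\tau]$, and use $0$ if a step is undefined. Since $0<u<1$, the crossing occurs after time $0$ and before $t_K$, except with probability $O(K^{-C})$. The increments of $\hat F$ are $K^{o(1)}$, so
\begin{equation}
F_{\hat\imath}-k=E_{\hat\imath}-\frac kKJ+O_*(1)=O_*(S).
\end{equation}
The time $\hat t_k$ is within $\tau$ of $t_{F_{\hat\imath}}$. By (\ref{eqn/gaps}), $\hat t_k-t_k=m(F_{\hat\imath}-k)+O_*(\tau\sqrt S)$ and $\hat t_k-mk=O_*(\tau\sqrt K)$. Using (\ref{eqn/incr}) once more,
\begin{equation}
\hat t_k-t_k=m\Bigl(E_{\lfloor mk/B\rfloor}-\frac kKE_{\lfloor mK/B\rfloor}\Bigr)+O_*(\tau\sqrt S).
\end{equation}
In the stationary model, the bracket is centered. By the exponential decay of correlations, its variance is $V(mK/B)u(1-u)+o(S^2)$. The exceptional events are negligible because the error never exceeds $K\tau$.
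\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th/fixed}}

Here $\tau,\alpha,\beta$ are fixed, and $c,C>0$ denote constants depending on them. We work in the stationary model, in which $x$ denotes the whole sequence of counts. Let $\mathcal F_{t,d}$ be generated by $x$ and by the $\xi_s$ with $|s-t|\geq d$. Given $\mathcal F_{t,d}$, each configuration of the remaining indicators has probability proportional to the product of the values of $q$ over the words between the last change at or before $t-d$ and the first change at or after $t+d$. We call this sequence of words the \emph{cover} of $t$.

\subsubsection{The posterior forgets distant information}

\begin{lemma}
\label{le/forget}
If $\mathcal G$ is a sub-$\sigma$-field of $\mathcal F_{0,d}$ for which the counts in $(-d,d]$ are measurable, then
\begin{equation}
\bigl\|\E\{\xi_0\mid\mathcal G\}-\E\{\xi_0\mid\mathcal F_{0,d}\}\bigr\|\leq Ce^{-cd}.
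\end{equation}
\end{lemma}

\begin{IEEEproof}
Take two realizations of the conditioning in $\mathcal F_{0,d}$ whose counts agree on $(-d,d]$. Draw $\xi$ and $\xi'$ independently from the two conditional laws. If they have a common change in $(-d,0)$ and another in $(0,d)$, exchange them between the outermost such changes. By the product form, this involution preserves probabilities, and it exchanges $\xi_0$ with $\xi_0'$. The two conditional means therefore differ by at most the probability that one side has no common change.

Call $s$ \emph{quiet} if $(s-\tau,s+\tau]\subset(-d,d]$ and all counts in this interval vanish. Given all the other indicators, a change at a quiet point is either forced or has odds $q(y)q(y')/q(yy')$ with $y,y'$ made of zeros. Its probability is thus at least some $c_0>0$. If the two sides contain $Q_-$ and $Q_+$ quiet points, the conditional means differ by at most $(1-c_0^2)^{Q_-}+(1-c_0^2)^{Q_+}$.

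In any interval of length $3\tau$, the last $2\tau$ counts vanish with probability bounded below, conditionally on the past. The preceding bound consequently has $L^2$ norm at most $Ce^{-cd}$. Averaging over one of the two realizations proves the lemma for the smallest admissible $\mathcal G$. Enlarging $\mathcal G$ can only reduce the norm.
\end{IEEEproof}

Let $\zeta_t=\xi_t-\E\{\xi_t\mid x\}$. Since $\zeta_t$ is $\mathcal F_{0,|t|}$-measurable for $t\neq0$, Lemma~\ref{le/forget} gives $|\E\{\zeta_0\zeta_t\}|\leq Ce^{-c|t|}$. Define
\begin{equation}
\chi=\sum_{t\in\mathbb{Z}}\E\{\zeta_0\zeta_t\}.
\end{equation}
We shall show that $D=m^3\chi$.

\subsubsection{Upper bound}
Take for $\hat N_b$ the conditional mean of $N_b$ given the counts in its block. Lemma~\ref{le/forget}, summed over the block, shows that $e_b$ differs from the sum of the $\zeta_t$ over the block by $O(1)$ in $L^2$, uniformly in $B$. Hence $\Var(e_0)=B\chi+O(\sqrt B)$ and $\Cov(e_0,e_1)=O(\sqrt B)$. By mixing, the other covariances sum to $O(Be^{-cB})$. Thus $V/B\to\chi$ as $B\to\infty$. Lemma~\ref{le/est} with $S=\sqrt K$ gives
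\begin{equation}
\limsup_{K\to\infty}\,[\Mb]_{k,k}/K\leq m^3\chi\,u(1-u).
\label{eqn/upper}
\end{equation}
Together with Theorem~\ref{th/bound}, this yields $D\leq m^3\chi$. The pairs of Corollary~\ref{co/closed} give $D>0$, so $\chi>0$.

\subsubsection{Construction of nearly optimal pairs}
Fix integers $d$ and $h$, and put
\begin{equation}
\zeta_t'=\bigl(\xi_t-\E\{\xi_t\mid\mathcal F_{t,d}\}\bigr)\,\ind\{\text{all counts in the cover of $t$ are at most }h\},
\end{equation}
\begin{equation}
\chi_1=\sum_{|t|<d}\E\{\zeta_0'\xi_t\}=\sum_{|t|<d}\E\{\zeta_0'\zeta_t\},\qquad\chi_2=\sum_{t\in\mathbb{Z}}\E\{\zeta_0'\zeta_t'\}.
\end{equation}
The indicator is $\mathcal F_{t,d}$-measurable, so $\E\{\zeta_t'\mid\mathcal F_{t,d}\}=0$. Moreover, $\zeta_t'$ is $\mathcal F_{0,d}$-measurable for $|t|\geq2d+\tau$, so only $O(d)$ terms of $\chi_2$ are nonzero. By Lemma~\ref{le/forget}, both $\chi_1$ and $\chi_2$ tend to $\chi$ when $h\to\infty$ and then $d\to\infty$.

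The value of $\zeta_t'$ depends only on the cover of $t$ and on the position of $t$ in it. For a finite sequence of words $\yb$, let $a(\yb)$ be the sum of these values over all positions of which $\yb$ is the cover. Let $q(\yb)$ be the product of the probabilities of its words, and $N(\yb)$ their number. The function $a$ has finite support. The identity $\E\{\zeta_t'\mid\mathcal F_{t,d}\}=0$ means that $q(\yb)a(\yb)$ sums to zero over the ways of cutting any given string into words. The cover of $0$ has $1+\sum_{|t|<d}\xi_t$ words, and changes have intensity $1/m$. Therefore
\begin{equation}
\sum_{\yb}q(\yb)a(\yb)N(\yb)=m\chi_1 .
\label{eqn/drift}
\end{equation}

Any two ways of cutting a string are connected by splits and merges, since both can be refined into words of length one. We can thus write the signed measure $qa$ as a finite sum
\begin{equation}
qa=\sum_ec_e\bigl(\delta_{\yb_e}-\delta_{\tilde\yb_e}\bigr),
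\label{eqn/flow}
\end{equation}
where $\delta$ denotes a unit mass and $\yb_e$ is obtained from $\tilde\yb_e$ by splitting one word. By (\ref{eqn/drift}), $\sum_ec_e=m\chi_1$. For $r\geq r_0=\max_eN(\yb_e)$, let $r'=r+2-r_0$ and
\begin{equation}
w=\sum_{j=1}^{r'}\sum_e\frac{c_e}{q(\yb_e)}\,\ind\{(Y_j,Y_{j+1},\ldots)\text{ begins with }\yb_e\}.
\end{equation}
Define $\tilde w$ in the same way with $\tilde\yb_e$ in place of $\yb_e$. These are bounded functions of $r+1$ and $r$ words respectively. They satisfy (\ref{eqn/balance}) term by term, and $p=r'm\chi_1$.

The difference $A^+-A^-$ telescopes, so it is bounded uniformly in $r$. The cover of $t$ begins with $Y_j$ exactly when $t_{j-1}\leq t-d<t_j$. Hence (\ref{eqn/flow}) gives, in the infinite model,
\begin{equation}
A-A^-=\sum_{d\leq t<t_{r'}+d}\zeta_t' .
\end{equation}
The probability that $|t_{r'}-mr|>r^{2/3}$ decays faster than any power of $r$. By (\ref{eqn/ros}), replacing the upper limit of this sum by $mr$ changes it by $O(r^{1/3})$ in $L^2$. Passing to the stationary model changes it by $O(1)$. Thus $\sigma^2=rm\chi_2+o(r)$, and
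\begin{equation}
\lim_{r\to\infty}\frac{m^2p^2}{(r+1)\sigma^2}=m^3\frac{\chi_1^2}{\chi_2}.
\end{equation}
Letting $h\to\infty$ and then $d\to\infty$ gives $D\geq m^3\chi$. Theorem~\ref{th/fixed} now follows from Theorem~\ref{th/bound} and (\ref{eqn/upper}). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th/long}}

\subsubsection{Notation and elementary estimates}
Put $\rho_j=2\sqrt{\lambda_j}$ and $\Delta_j=|\rho_{j+1}-\rho_j|$. The density of $\rho_j$ is bounded. That of $\rho_{j+1}-\rho_j$ is continuous and has its maximum $c_{\alpha,\beta}$ at zero. Let $z=\sqrt{\ln\tau}$. Since
\begin{equation}
\iint_{a,b>0,\ a+b\leq1}\sqrt{1/a+1/b}\;\mathrm{d}a\,\mathrm{d}b=\frac{2\pi}3,
\end{equation}
we have
\begin{equation}
\Pr\Bigl\{\Delta_j\leq z\sqrt{1/\varepsilon_j+1/\varepsilon_{j+1}},\ \ \varepsilon_j+\varepsilon_{j+1}\leq\tau\Bigr\}\sim p_\tau,
\qquad p_\tau=\frac{4\pi}3c_{\alpha,\beta}\frac z{\sqrt\tau}.
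\label{eqn/ptau}
\end{equation}
The constant claimed in (\ref{eqn/long}) is asymptotically $m^2Kp_\tau$.

For two disjoint intervals $I,I'$ with average counts $\bar x_I,\bar x_{I'}$, or likewise for two words, define
\begin{equation}
Z(I,I')=\frac{2\bigl|\sqrt{\bar x_I}-\sqrt{\bar x_{I'}}\bigr|}{\sqrt{1/|I|+1/|I'|}} .
\end{equation}
If $I$ lies in the $j$-th segment, let $U_I=\sqrt{|I|}\,(2\sqrt{\bar x_I}-\rho_j)$. If $I'$ lies in the $j'$-th segment, the Cauchy-Schwarz inequality gives
\begin{equation}
\Bigl|Z(I,I')-\frac{|\rho_j-\rho_{j'}|}{\sqrt{1/|I|+1/|I'|}}\Bigr|\leq\sqrt{U_I^2+U_{I'}^2}.
\label{eqn/Z}
\end{equation}
The Chernoff exponent $s\ln(s/\mu)-s+\mu$ of a Poisson variable with mean $\mu$ is at least $(\sqrt s-\sqrt\mu)^2$, and is equivalent to twice this quantity as $s/\mu\to1$. Conditionally on the parameters, we therefore have
\begin{align}
\Pr\{|U_I|\geq y\}&\leq2e^{-y^2/4}&&\text{for all }y\geq0,\label{eqn/tail1}\\
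\Pr\{|U_I|\geq y\}&\leq2e^{-(1-o(1))y^2/2}&&\text{uniformly for }|I|\lambda_j\geq\tau^{1/4},\ 0\leq y\leq\ln\tau .\label{eqn/tail2}
\end{align}
Below, $\eta>0$ is small and fixed, and $c,C$ may depend on $\eta,\alpha,\beta$ but not on $\tau$.

\subsubsection{Lower bound}
Take
\begin{equation}
W=\Bigl\{(y,y'):\ |y|,|y'|\geq\eta\tau,\ \ |y|+|y'|\leq\tau,\ \ \frac{s(y)}{|y|},\frac{s(y')}{|y'|}\in[\eta,1/\eta],\ \ Z(y,y')\leq(1-\eta)z\Bigr\}.
\label{eqn/W}
\end{equation}
By Stirling's formula, $\Gamma(\alpha+s)(\beta+a)^{-\alpha-s}$ is within constant factors of $a^{-1/2}(s/a)^se^{-s}$ when $s/a\in[\eta,1/\eta]$. On $W$, the two average counts differ by $o(1)$. A second order Taylor expansion of the logarithm then gives, for large $\tau$,
\begin{equation}
\Lambda(y,y')\leq C\tau^{-1/2}e^{(1+o(1))Z(y,y')^2/2}\leq\tau^{-\eta/4}.
\end{equation}
We may thus take $\vartheta=\tau^{-\eta/4}$.

Suppose that the lengths of $Y_1,Y_2$ satisfy the constraints of (\ref{eqn/W}), that $\lambda_1\in[2\eta,1/(2\eta)]$, and that $\Delta_1\leq(1-2\eta)z\sqrt{1/\varepsilon_1+1/\varepsilon_2}$. By (\ref{eqn/Z}) and (\ref{eqn/tail1}), the pair then belongs to $W$ with conditional probability $1-o(1)$. The computation leading to (\ref{eqn/ptau}) shows that $\liminf p_1/p_\tau\geq1-\delta(\eta)$, where $\delta(\eta)\to0$ as $\eta\to0$.

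Given $Y_1$ and $Y_2$, the event $(Y_2,Y_3)\in W$ requires either $|U_I|>\ln\tau$ for the third segment $I$, or that $\rho_3$ lie in a given interval of length $C\tau^{-1/2}\ln\tau$. Hence $p_2=o(p_1)$. For fixed $r$ we also have $np_1\to\infty$, so the factor in (\ref{eqn/closed}) is $(1+o(1))m^2rp_1$. The relevant entries of $\Gb_n$ are asymptotic to $K(\min(u,v)-uv)/(r+1)$. Taking $r$ large and $\eta$ small gives the required lower bound.

\subsubsection{Upper bound}
Let $L=\lceil\ln\tau\rceil$, $B=L\tau$, $d=\lceil\tau/\ln\tau\rceil$ and $H=8z$. A \emph{grid interval} is a nonempty interval $(s,s']$ with $s,s'\in d\mathbb{Z}$. Call an interval \emph{significant} in each of the following cases:
\begin{enumerate}
\item[(a)] it contains more than $\tau$ samples;
\item[(b)] it is the convex hull of disjoint intervals $I,I'$ with $Z(I,I')>2H$;
\item[(c)] it is the convex hull of disjoint grid intervals $I,I'$ with $Z(I,I')>(1+\eta)z$.
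\end{enumerate}
Let $\hat N_b$ be the largest number of disjoint significant intervals contained in block $b$, truncated at $L'=L^2$. We bound $V$ for this rule.

\paragraph*{i) Witnesses}
Put $n_j=\lceil32H^2/\Delta_j^2\rceil$. Call the $j$-th change \emph{sharp} if $n_j\leq\min(d,\varepsilon_j/2,\varepsilon_{j+1}/2)$. Given the spacings and $\rho_1,\ldots,\rho_j$, it fails to be sharp with probability at most $CH\min(d,\varepsilon_j,\varepsilon_{j+1})^{-1/2}$. Consequently,
\begin{equation}
\Pr\{j\text{ not sharp}\}\leq C\tau^{-1/2}\ln\tau,\qquad\Pr\{i\text{ and }j\text{ not sharp}\}\leq\tau^{-1+o(1)}\quad(i\neq j).
\label{eqn/sharp}
\end{equation}
Call a change \emph{lost} if it is not sharp and either $\min(\varepsilon_j,\varepsilon_{j+1})<6d$, or else
\begin{equation}
\varepsilon_j+\varepsilon_{j+1}\leq\tau+4d\quad\text{and}\quad\Delta_j\leq(1+2\eta)z\sqrt{\frac1{\varepsilon_j-3d}+\frac1{\varepsilon_{j+1}-3d}} .
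\end{equation}
The first possibility has probability $O(H\sqrt d/\tau)=o(p_\tau)$. The second is evaluated as in (\ref{eqn/ptau}). Thus
\begin{equation}
\Pr\{j\text{ lost}\}\leq(1+2\eta+o(1))\,p_\tau .
\label{eqn/lost}
\end{equation}

We attach an interval, called its \emph{witness}, to each change that is not lost. For a sharp change, it is $(t_j-n_j,t_j+n_j]$. Otherwise, it is the convex hull of the largest grid intervals $I_j\subset(t_{j-1}+d,t_j]$ and $I_j'\subset(t_j,t_{j+1}-d]$. These have lengths at least $\varepsilon_j-3d$ and $\varepsilon_{j+1}-3d$, and their hull has length at least $\varepsilon_j+\varepsilon_{j+1}-4d$.

We have $\E\{n_j\ind\{n_j\leq d\}\}\leq CH\sqrt d$. With (\ref{eqn/sharp}), this bounds the mean length of a witness by $C\sqrt\tau\ln\tau$. In the stationary model, a given time is therefore covered by a witness with probability at most $C\tau^{-1/2}\ln\tau=o(Lp_\tau)$.

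\paragraph*{ii) Exceptional events}
Consider the first two blocks of the stationary model and all segments that meet $(-2\tau,2B+2\tau]$. We exclude the following events.
\begin{itemize}
\item There are more than $L^2$ changes in $(-4\tau,2B+4\tau]$, or $|U_I|>H$ for an interval $I$ inside one of these segments. By Hoeffding's inequality and (\ref{eqn/tail1}), this has probability $O(\tau^{-10})$.
\item One of the rates is below $\tau^{-2/3}$. As $\alpha\geq1$, this has probability at most $\tau^{-2/3+o(1)}$.
\item Two disjoint grid intervals in one segment, of rate at least $\tau^{-2/3}$, satisfy $U_I^2+U_{I'}^2>(1+\eta)^2z^2$. There are $\tau^{o(1)}$ such pairs. Using (\ref{eqn/tail2}), conditional independence and a sum over the integer part of $U_I^2$, this has probability at most $\tau^{-(1+\eta)^2/2+o(1)}$.
\item Two changes are not sharp. By (\ref{eqn/sharp}), this has probability at most $\tau^{-1+o(1)}$.
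\item A change that is neither sharp nor lost satisfies $U_{I_j}^2+U_{I_j'}^2>\eta^2z^2$. By (\ref{eqn/tail1}) and (\ref{eqn/sharp}), this has probability at most $\tau^{-1/2-\eta^2/8+o(1)}$.
\end{itemize}
The union bounds are taken over the first $L^2$ words that start after time $-4\tau$, which are i.i.d. We always have $|e_b|\leq B$, and $|e_b|\leq L^2$ outside the first event. All these events together thus contribute $o(p_\tau)$ to $\E\{e_1^2+e_2^2\}$.

\paragraph*{iii) Counting error}
Outside the exceptional events, (\ref{eqn/Z}) shows that no significant interval lies inside a segment. Hence $\hat N_b\leq N_b$ for $b=1,2$. It also shows that every witness is significant, by (b) for a sharp change and by (a) or (c) otherwise. The witnesses are disjoint, because at most one change is not sharp. Therefore
\begin{equation}
0\leq e_b\leq\ell_b+\ell_b',\qquad\ell_1+\ell_2\leq1,
\end{equation}
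where $\ell_b$ is the number of lost changes in block $b$, and $\ell_b'\leq2$ is the number of its witnesses that cross an end of the block. Using (\ref{eqn/lost}) and the covering probability found above, we obtain
\begin{equation}
\E\{e_1^2\}\leq(1+2\eta+o(1))\frac Bmp_\tau,\qquad\E\{|e_1e_2|\}=o(Lp_\tau).
\end{equation}
In particular, $\Cov(e_1,e_2)\leq\E\{e_1e_2\}=o(Lp_\tau)$. Since $L\to\infty$, mixing shows that the covariances at lags of two or more sum to $o(\Var(e_1))$. Hence $mV/B\leq(1+2\eta+o(1))p_\tau$.

Lemma~\ref{le/est} applies with $S^2=Kp_\tau$, which is at least $K^{1-1/(2\gamma)}$ for large $\tau$. It gives
\begin{equation}
[\Mb]_{k,k}\leq(1+2\eta+o(1))\,m^2Kp_\tau\,u(1-u).
\end{equation}
Letting $\eta\to0$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{co/rates}}

Take $W$ from (\ref{eqn/W}) in the setting of Theorem~\ref{th/long}. For fixed $\tau$, let $W$ consist of one pair of words of length one. In both cases, $\vartheta$ can be kept bounded and $Kp_1\to\infty$. With $\omega$ as in the proof of Corollary~\ref{co/closed} and $n_j^*=(j-1)(K-j-1)p_1^2$, set
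\begin{equation}
X_j=\frac1{n_j^*}\sum_{i=1}^{j-1}\ind_W(Y_i,Y_{i+1})\sum_{i'=j+2}^{K}\omega(Y_{i'}),\qquad
X_j'=\frac1{n_j^*}\sum_{i=1}^{j-1}\omega(Y_i)\sum_{i'=j+2}^{K}\ind_W(Y_{i'-1},Y_{i'}).
\end{equation}
For each $(i,i')$, use the five pieces from the proof of Theorem~\ref{th/bound}. The word $Y_{j+1}$ in the first product and the word $Y_j$ in the second occupy the same position in the middle part. Hence $\E\{X_j\lambda_{j+1}\mid\xb\}=\E\{X_j'\lambda_j\mid\xb\}$.

Moreover, $X_j$ is independent of $\lambda_{j+1}$, $X_j'$ is independent of $\lambda_j$, and both differ from $1$ by $O((Kp_1)^{-1/2})$ in $L^2$ when $j/K\to u$. It follows that $\|\E\{\lambda_{j+1}-\lambda_j\mid\xb\}\|\to0$. For every fixed $n$, we deduce
\begin{equation}
\limsup\Bigl\|\E\{\lambda_k\mid\xb\}-\frac\alpha\beta\Bigr\|\leq\Bigl\|\frac1n\sum_{j=1}^{n}\lambda_j-\frac\alpha\beta\Bigr\|=\frac{\sqrt\alpha}{\beta\sqrt n}.
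\end{equation}
Letting $n\to\infty$ shows that the posterior mean of $\lambda_k$ tends to its prior mean in $L^2$, which is the claim. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Sca98} J.~D. Scargle, ``Studies in astronomical time series analysis. V. Bayesian blocks, a new method to analyze structure in photon counting data,'' \emph{Astrophys. J.}, vol.~504, pp. 405--418, 1998.

\bibitem{DTS07} N.~Dobigeon, J.-Y. Tourneret, and J.~D. Scargle, ``Joint segmentation of multivariate astronomical time series: Bayesian sampling with a hierarchical model,'' \emph{IEEE Trans. Signal Process.}, vol.~55, no.~2, 2007.

\bibitem{BH92} D.~Barry and J.~A. Hartigan, ``Product partition models for change point problems,'' \emph{Ann. Statist.}, vol.~20, no.~1, 1992.

\bibitem{Gre95} P.~J. Green, ``Reversible jump Markov chain Monte Carlo computation and Bayesian model determination,'' \emph{Biometrika}, vol.~82, no.~4, 1995.

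\bibitem{Fea05} P.~Fearnhead, ``Exact Bayesian curve fitting and signal segmentation,'' \emph{IEEE Trans. Signal Process.}, vol.~53, no.~6, 2005.

\bibitem{FT03} A.~Ferrari and J.-Y. Tourneret, ``Barankin lower bound for change points in independent sequences,'' in \emph{Proc. IEEE Workshop on Statistical Signal Processing}, 2003.

\bibitem{LRMN10} P.~S. La~Rosa, A.~Renaux, C.~H. Muravchik, and A.~Nehorai, ``Barankin-type lower bound on multiple change-point estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~11, 2010.

\bibitem{BREC17} L.~Bacharach, A.~Renaux, M.~N. El~Korso, and E.~Chaumette, ``Weiss-Weinstein bound on multiple change-points estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~65, no.~10, 2017.

\bibitem{BERT16} L.~Bacharach, M.~N. El~Korso, A.~Renaux, and J.-Y. Tourneret, ``A Bayesian lower bound for parameter estimation of Poisson data including multiple changes (extended),'' arXiv:1609.03423, 2016.

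\bibitem{BERT19} L.~Bacharach, M.~N. El~Korso, A.~Renaux, and J.-Y. Tourneret, ``A hybrid lower bound for parameter estimation of signals with multiple change-points,'' \emph{IEEE Trans. Signal Process.}, vol.~67, no.~5, 2019.

\bibitem{FMS14} K.~Frick, A.~Munk, and H.~Sieling, ``Multiscale change point inference,'' \emph{J. Roy. Statist. Soc. B}, vol.~76, no.~3, 2014.

\bibitem{VFLR23} N.~Verzelen, M.~Fromont, M.~Lerasle, and P.~Reynaud-Bouret, ``Optimal change-point detection and localization,'' \emph{Ann. Statist.}, vol.~51, no.~4, 2023.

\bibitem{Cha23} H.~P. Chan, ``Minimizing change-point estimation error,'' arXiv:2302.00235, 2023.

\bibitem{WW88} E.~Weinstein and A.~J. Weiss, ``A general class of lower bounds in parameter estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~2, 1988.

\bibitem{vdB93} J.~van~den Berg, ``A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet,'' \emph{Comm. Math. Phys.}, vol.~152, 1993.

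\bibitem{KL99} C.~Kipnis and C.~Landim, \emph{Scaling Limits of Interacting Particle Systems}. Springer, 1999.

\bibitem{Fry24} P.~Fryzlewicz, ``Narrowest significance pursuit: Inference for multiple change-points in linear models,'' \emph{J. Amer. Statist. Assoc.}, vol.~119, 2024.

\bibitem{Bal97} K.~Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge Univ. Press, 1997.

\bibitem{Sha95} Q.-M. Shao, ``Maximal inequalities for partial sums of $\rho$-mixing sequences,'' \emph{Ann. Probab.}, vol.~23, no.~2, pp. 948--965, 1995.

\end{thebibliography}

\end{document}
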